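\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rk}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}

\title{\textbf{The Shortest Uniform Confidence Band for General Continuous Treatment Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ai, Huang and Zhang (2026) built uniform confidence bands for a general dose-response function, such as a mean or a quantile curve, from minimum-variance weights that make the treatment independent of the covariates. This paper determines the least asymptotic width of an honest band, dose by dose and with its exact constant, when the conditional mean score has $s$ derivatives in the dose. Let $f$ be the generalized propensity score and $\sigma^2$ the conditional variance of the score. The width is governed by $[\E\{(\sigma^2/f)^{s/(s+1)}\}]^{(s+1)/s}$. This can be smaller than the doubly robust variance $\E(\sigma^2/f)$ by an arbitrary factor, and finite when that variance is infinite. Weighting for independence is therefore inefficient, and the overlap needed for the one-dimensional rate is a fractional moment of $1/f$. We attain the bound with weights from a convex program that involves no propensity score estimate, sieve dimension or bandwidth. The resulting band has its nominal coverage in every finite sample, under every distribution of the treatment and covariates.
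\end{abstract}

\section{Introduction}

Ai, Huang and Zhang (2026) developed uniform inference for the general dose-response function (GDRF) of Ai et al.\ (2021). This family contains the mean, the quantiles and the expectiles of the potential outcome at each level of a continuous treatment. Among the weights that remove the sample association between treatment and covariates, they took those of least variance, and they smoothed the reweighted data with a common bandwidth. Their theory is asymptotic and requires a bounded and very smooth weight function. Low-variance weights are desirable because they shorten the band. This paper finds how short an honest band can be, which weights deliver it, and how much overlap it needs.

Let $f(t|x)$ be the generalized propensity score (GPS), let $\sigma^2(t,x)$ be the conditional variance of the score that defines the GDRF, and put
\begin{equation}\label{eq:V}
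V_p(t):=\left[\E\left\{\left(\frac{\sigma^2(t,X)}{f(t|X)}\right)^{p}\right\}\right]^{1/p}.
\end{equation}
The variance of the doubly robust estimators of Kennedy et al.\ (2017) and Colangelo and Lee (2020) is proportional to $V_1(t)$, and so is that of the influence function stated by Ai, Huang and Zhang. It resembles the semiparametric bound for a binary treatment. We show that when the conditional mean score has $s$ bounded derivatives in the dose, the efficiency bound is instead given by $V_{s/(s+1)}(t)$. There are three main conclusions.

First, independence is the wrong target for the weights. Efficient weights smooth over a wider range of doses at covariate values for which the dose of interest is rare, so treatment and covariates remain dependent after weighting. Second, bands of width $O\{(\log N/N)^{s/(2s+1)}\}$ require $\E f(t|X)^{-s/(s+1)}<\infty$, and a locally uniform form of this condition suffices. In a Gaussian design with $s=2$, the covariates may explain any fraction below $3/5$ of the variance of the treatment, whereas $V_1$ is infinite from $1/2$ on. Third, the bound holds even if the GPS is known, yet it is attained without estimating the GPS and without any smoothness of the GPS in the covariates.

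The results also add to the literature on uniform nonparametric inference. Exact sup-norm constants for regression were found by Korostelev (1993) and Donoho (1994b), and for random designs by Ga\"iffas (2007). There the curve is observed directly with noise, and the design density is bounded below. Here the curve is an implicit functional, it averages over covariates, and the design density may vanish. For dose-response curves, Su, Ura and Zhang (2019) treat quantiles, Takatsu and Westling (2025) give debiased bands, and Bonvini and Kennedy (2022) weaken the smoothness required of the nuisance functions, all under strict positivity. Kim and Wang (2026) obtain the integrated-error rate for the mean, up to logarithms, in terms of a relative overlap constant. We know of no earlier work that gives the least width of a band or the overlap condition above.

Section~\ref{sec:frame} sets out the model and the idea. Section~\ref{sec:alg} defines the weights and the band. Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:prac} gives an example and discusses limitations. The proofs are in the Appendix.

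\section{Basic Framework}\label{sec:frame}

We observe $N$ independent copies of $(T,X,Y)$, with treatment $T\in\mathbb R$, covariates $X\in\cX=[0,1]^d$ and response $Y=Y^*(T)$. For a convex loss $\cL$, the GDRF is
\[
g(t):=\arg\min_a\E\,\cL\{Y^*(t)-a\}.
\]
We suppose that the right derivative $\cL'$ is bounded and scale it so that $|\cL'|\le1$. This covers quantiles and Huber's loss. It also covers means and expectiles of a bounded response, because $\cL'$ can then be truncated outside the relevant range. We want a band on $\cT=[0,1]$. We use observations whose doses lie in a compact interval $\cT_0$ that contains $\cT$ in its interior.

\begin{assumption}[Unconfoundedness]\label{as:unc}
For every $t$, $Y^*(t)\perp T\mid X$, and the law $p(\cdot|t,x)$ of $Y^*(t)$ given $X=x$ is a version of the law of $Y$ given $(T,X)=(t,x)$.
\end{assumption}

A law $P$ thus consists of the kernel $p$ and the \emph{design}, by which we mean the distribution of $Z=(T,X)$. Define the conditional and marginal mean scores
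\[
m_a(t,x):=\int\cL'(y-a)\,p(dy|t,x),\qquad \Psi(t,a):=\E\,m_a(t,X).
\]
Fix an integer $s\ge1$, constants $L,B>0$ and a compact interval $\cA$. Fix also a normed space $\F$ of continuous functions on $\cX$ with two properties. The first is that $\|\phi\|_\infty\le\|\phi\|_\F\le C\|\phi\|_{C^k}$ for some $C,k<\infty$. The second is that the sup-norm covering numbers $\mathcal N(\epsilon)$ of its unit ball satisfy $\int_0^1\{\log\mathcal N(\epsilon)\}^{1/2}d\epsilon<\infty$. Any H\"older space of order above $d/2$ qualifies.

\begin{assumption}[Smoothness]\label{as:model}
For all $t\in\cT_0$, $x\in\cX$ and $a,a'\in\cA$:
\begin{itemize}
\item[(i)] $g$ and $m_a(\cdot,x)$ are $s$ times continuously differentiable, $g(t)\in\cA$, and $\Psi\{t,g(t)\}=0$;
\item[(ii)] $|\partial_t^sm_a(t,x)|\le L$ at $a=g(t)$, and $|\partial_t^sm_a(t,x)-\partial_t^sm_{a'}(t,x)|\le B|a-a'|$;
\item[(iii)] $|g'(t)|\vee|g^{(s)}(t)|\vee\|m_a(t,\cdot)\|_\F\le B$, and $\|m_a(t,\cdot)-m_{a'}(t,\cdot)\|_\F\le B|a-a'|$.
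\end{itemize}
\end{assumption}

For the mean, $L$ bounds the $s$th dose derivative of the outcome regression. For a quantile, it bounds that of the conditional distribution function. The constant $B$ and the space $\F$ will not enter the limiting width. Let $\cP$ be the set of laws satisfying Assumptions~\ref{as:unc} and \ref{as:model}. It places no restriction on the design. A band $I=\{I(t):t\in\cT\}$ is \emph{honest} over a set of laws if $P\{g(t)\in I(t)\text{ for all }t\in\cT\}\ge1-\alpha$ for every $P$ in that set, where $\alpha\in(0,1)$ is fixed.

An informal calculation shows where the exponent
\[
\gamma:=s/(s+1)
\]
comes from. Fix $t$, write $v(x)=\sigma^2(t,x)/f(t|x)$, and weight the scores by
\begin{equation}\label{eq:omega}
\frac{\cK\{(T-t)/h(X)\}}{h(X)\,f(T|X)},
\end{equation}
where $\cK$ is a kernel of order $s$. With a constant bandwidth these weights make $T$ and $X$ independent. In general, the worst-case bias is proportional to $\E h(X)^s$, and the variance due to the responses is proportional to $\E\{v(X)/h(X)\}$. H\"older's inequality gives
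\[
\E\{v(X)/h(X)\}\cdot\{\E h(X)^s\}^{1/s}\ge V_\gamma(t),
\]
with equality when $h\propto v^{1/(s+1)}$. A constant bandwidth gives $V_1(t)$ on the left. To turn this into a theorem we complete three parts.
\begin{itemize}
\item[]\textbf{Part I:} Construct, without knowing $f$, a band that is honest over $\cP$.
\item[]\textbf{Part II:} Show that it is as short as the best weights \eqref{eq:omega} would make it, even when $V_1=\infty$.
\item[]\textbf{Part III:} Show that no honest band, of any form, is shorter.
\end{itemize}

\begin{rk}
Independence or orthogonality of $T$ and $X$ is also the aim of the weights of Fong, Hazlett and Imai (2018), Kallus and Santacatterina (2019) and Huling, Greifer and Chen (2024). Sengupta and Imai (2026) show that balancing can improve on inverse weighting by the true GPS. Our comparison is with the doubly robust variance. Kernels whose shape varies with the covariates have been used to reduce bias in off-policy evaluation (Lee et al., 2022). For a binary treatment there is no bandwidth to vary, and regular estimation requires a first moment of the inverse propensity score (Khan and Tamer, 2010).
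\end{rk}

\section{Minimum-Width Weights and Uniform Inference Algorithm}\label{sec:alg}

For $t\in\cT$, let $\cM_t$ be the convex symmetric set of functions $m$ on $\cT_0\times\cX$ that are $s$ times continuously differentiable in the dose and satisfy, for all $(t',x)$,
\[
|m(t',x)|\le1,\qquad\|m(t',\cdot)\|_\F\le B,\qquad|\partial_{t'}^sm(t',x)|\le L+B^2|t'-t|.
\]
Assumption~\ref{as:model} implies that, for a constant $C=C(L,B)$,
\begin{equation}\label{eq:member}
m_{g(t)}\in\cM_t,\qquad m_a-m_{a'}\in C|a-a'|\,\cM_t .
\end{equation}

Set aside $\lceil N^{1/2}\rceil$ observations as a pilot sample and index the others by $i=1,\dots,n$. Choose a cap $\kappa=\kappa_N\in(0,1/4]$, and put
\[
M=\lceil N^{1/(2s+1)}\rceil,\qquad t_j=j/M\quad(j=0,\dots,M),\qquad\ell=\log\{4(M+1)/\alpha\}.
\]
Observations with $T_i\notin\cT_0$ receive weight zero and are left out of all weighted sums.

\begin{enumerate}
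\item \emph{Pilot.} For $z\in\cT_0\times\cX$, take the smallest closed ball about $z$ that holds at least $N^{1/4}$ pilot observations with doses in $\cT_0$. Let $\widetilde m_a(z)$ and $\widetilde\sigma_a^2(z)$ be the empirical mean and variance of $\cL'(Y-a)$ over those observations, or $0$ and $1$ if there is no such ball. Let $\widetilde g_j$ minimize the absolute value of the pilot average of $\widetilde m_a(t_j,X)$ over a grid of mesh $1/N$ in $\cA$. Write $\widetilde m_{ij}$ and $\widetilde\sigma_{ij}^2$ for the values at $a=\widetilde g_j$ and $z=Z_i$.

\item \emph{Weights.} Measure the imbalance of $w\in\mathbb R^n$ by
\[
b_j(w):=\sup_{m\in\cM_{t_j}}\Big|\frac1n\sum_{i=1}^nm(t_j,X_i)-\sum_iw_im(Z_i)\Big|.
\]
Let $(\widehat w_j,\widehat\lambda_j)$ be a measurable solution of the convex program
\begin{equation}\label{eq:prog}
\widehat R_j:=\min\Big\{b_j(w)+\frac1{2\lambda}\sum_iw_i^2\widetilde\sigma_{ij}^2+\lambda\ell:\ \ \frac1N\le\lambda\le1,\ \ \max_i|w_i|\le\kappa\lambda\Big\}.
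\end{equation}

\item \emph{Test inversion.} With $e_i(a)=\cL'(Y_i-a)$, define
\begin{align*}
S_j(a)&:=\sum_i\widehat w_{ij}\,e_i(a),\\
\rho_j(a)&:=b_j(\widehat w_j)+\frac{\sum_i\widehat w_{ij}^2\{e_i(a)-\widetilde m_{ij}\}^2}{2\widehat\lambda_j(1-2\kappa)}+\widehat\lambda_j\ell+\sqrt{2\ell/n},
\end{align*}
and let $\widehat C_j:=\{a\in\cA:|S_j(a)|\le\rho_j(a)\}$.

\item \emph{Band.} Let $\widehat{\mathcal G}$ be the set of functions $G\in C^s(\cT)$ with $|G^{(s)}|\le B$ and $G(t_j)\in\widehat C_j$ for all $j$. Let $\widehat I(t)$ be the smallest closed interval containing $\{G(t):G\in\widehat{\mathcal G}\}$. An empty interval has length zero.
\end{enumerate}

\begin{rk}
Trading worst-case bias against variance goes back to Donoho (1994a). For binary treatments it has been developed by Kallus (2020), Armstrong and Koles\'ar (2021) and Hirshberg and Wager (2021). From the last of these we take the idea of bounding such a program by comparison with oracle weights. Step 3 uses an empirical Bernstein inequality of the kind in Howard et al.\ (2021). The new points are the limiting value of the program and the matching lower bound.
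\end{rk}

\section{Theoretical Properties}\label{sec:theory}

We write $|I|$ for the length of an interval, and
\[
h_N=(\log N/N)^{1/(2s+1)},\qquad r_N=h_N^s,\qquad c_s=2/(2s+1).
\]
The optimal recovery constant of Donoho (1994b) is
\begin{equation}\label{eq:As}
A_s:=\sup\big\{\psi(0):\ \|\psi^{(s)}\|_{L^\infty(\mathbb R)}\le1,\ \|\psi\|_{L^2(\mathbb R)}\le1\big\}.
\end{equation}
For example, $A_1=(3/2)^{1/3}$.

\subsection{Validity of the Band}

\begin{theorem}\label{thm:valid}
For every $N\ge3$ and every $P\in\cP$, we have $P(g\in\widehat{\mathcal G})\ge1-\alpha$. In particular, $\widehat I$ is honest over $\cP$.
\end{theorem}

On the same event, $\widehat{\mathcal G}$ yields valid bands for $g'$ and for all the effects $g(t)-g(t')$.

\subsection{Width of the Band}

As in other efficiency theories, we measure width uniformly over a shrinking neighborhood of a fixed law $P_0\in\cP$. Its kernel, scores and GDRF are denoted by $p_0$, $m_a^0$, $\Psi_0$ and $g_0$. Let $\sigma_a^2(t,x)$ be the variance of $\cL'(Y-a)$ under $p_0(\cdot|t,x)$, and put
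\[
\sigma^2(t,x)=\sigma^2_{g_0(t)}(t,x),\qquad D(t)=-\partial_a\Psi_0\{t,g_0(t)\}.
\]

\begin{assumption}\label{as:center}
The law $P_0$ satisfies the following on $\cT_0\times\cX$.
\begin{itemize}
\item[(i)] The support of $X$ is $\cX$. The GPS $f(t|x)$ exists, is bounded, and is continuous in $t$.
\item[(ii)] The kernel has a density $p_0(y|t,x)$. Both $p_0$ and $\partial_yp_0$ are continuous and dominated by an integrable function of $y$.
\item[(iii)] The set $g_0(\cT_0)$ is interior to $\cA$, $D(t)>0$, and $\sigma_a^2(t,x)>0$ for $a\in g_0(\cT_0)$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:overlap}
Let $\underline f(x)=\min_{t\in\cT_0}f(t|x)$.
\begin{itemize}
\item[(i)] $\E\,\underline f(X)^{-\gamma}<\infty$.
\item[(ii)] $\liminf\kappa_N\log N>0$, and $P_0\{\underline f(X)^{-\gamma}>c\kappa_N/r_N\}=o(r_N)$ for every $c>0$.
\end{itemize}
\end{assumption}

Assumption~\ref{as:center} lets the GPS be merely measurable in $x$, and $X$ need not have a density. Assumption~\ref{as:overlap}(i) replaces strict positivity. Assumption~\ref{as:overlap}(ii) restricts only the choice of cap. Given (i), it holds for every constant $\kappa$, and hence for $\kappa_N\to0$ slowly enough. It holds for $\kappa_N=1/\log N$ as soon as $\E\{\underline f^{-\gamma}\log^+(1/\underline f)\}<\infty$.

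Let $\cU_N$ be the set of laws in $\cP$ that have the same design as $P_0$ and satisfy $|dp/dp_0-1|\le1/\log N$. For $p\in\{\gamma,1\}$, define
\begin{equation}\label{eq:W}
W_p(t):=\frac{2A_s}{D(t)}\,L^{1/(2s+1)}\big\{c_sV_p(t)\big\}^{s/(2s+1)}\ \in(0,\infty].
\end{equation}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:unc}--\ref{as:overlap}, there is a constant $C$, not depending on the cap, such that for every $\epsilon>0$,
\[
\inf_{P\in\cU_N}P\Big\{|\widehat I(t)|\le(1+C\kappa_N+\epsilon)\,W_\gamma(t)\,r_N\ \text{ for all }t\in\cT\Big\}\longrightarrow1.
\]
\end{theorem}

\subsection{The Efficiency Bound}

\begin{assumption}\label{as:interior}
The density $p_0$ is infinitely differentiable in $(y,t,x)$, and each partial derivative is dominated by an integrable function of $y$. Moreover, $\dot m(t,x):=\partial_t^sm_a^0(t,x)|_{a=g_0(t)}$ satisfies $L_0:=\sup|\dot m|<L$.
\end{assumption}

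This says that $P_0$ is a smooth law at which the bound $L$ is not attained. For comparison, we also consider the larger \emph{marginal model}, in which Assumption~\ref{as:model}(ii) is imposed only on $\Psi(t,a)$ and not on each $m_a(t,x)$. Let $\cU_N^\circ$ be the corresponding neighborhood.

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:unc}--\ref{as:center} and \ref{as:interior} hold, and let $B\ge B_0$, where $B_0$ depends only on $P_0$, $\cL$, $s$, $L$, $\cA$, $\cT_0$ and $\F$.
\begin{itemize}
\item[(i)] Let $I_N$ be any bands that are honest over $\cU_N$. They may depend on $P_0$. For all $c,\epsilon>0$,
\[
\sup_{P\in\cU_N}P\{|I_N(t)|\ge c\,r_N\}\ge1-\alpha-\epsilon
\]
at every $t\in\cT$ with $W_\gamma(t)>c$, apart from a set of doses whose Lebesgue measure tends to zero.
\item[(ii)] The same statement holds with $(\cU_N^\circ,W_1)$ in place of $(\cU_N,W_\gamma)$.
\end{itemize}
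\end{theorem}

Theorems~\ref{thm:valid}--\ref{thm:lower} identify $W_\gamma(t)r_N$ as the least attainable width. With $\kappa_N\to0$, our band attains it at all doses at once. No honest band can improve the constant on a set of doses of positive measure, however wide it is made elsewhere.

\begin{cor}\label{cor:overlap}
Assume the conditions of Theorem~\ref{thm:lower}. If $\E\,\underline f(X)^{-\gamma}<\infty$, then $\widehat I$ with any fixed cap has maximal width $O_P(r_N)$, uniformly over $\cU_N$. If $\E f(t|X)^{-\gamma}=\infty$ at some $t\in\cT$, then no band that is honest over $\cU_N$ has this property.
\end{cor}

When each $f(\cdot|x)$ is unimodal, $\underline f$ is attained at an endpoint of $\cT_0$. The sufficient condition is then that $\E f(t|X)^{-\gamma}$ be finite on $\cT_0$, and the necessary condition is that it be finite on $\cT$.

\begin{rk}\label{rk:indep}
By Jensen's inequality, $V_\gamma(t)\le V_1(t)$. When $V_\gamma(t)$ is finite, equality requires $\sigma^2(t,X)/f(t|X)$ to be constant. Theorem~\ref{thm:lower}(ii) shows that any band relying on marginal smoothness alone must pay the larger constant.

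Independence weights pay it even within $\cP$. They have the form $\omega=k(T)/f(T|X)$, with $k$ supported in $\cT_0$, so that $\E(\omega^2\sigma^2)=\int k^2V_1$. Let $b$ be their worst-case population bias over $\cM_t$. Take $\psi$ from Lemma~\ref{lem:kernel}(a), a number $\eta>0$ with $L^2\eta^{2s+1}<c_sV_1(t)$, and $m(t')=L\eta^sr_N\psi\{(t'-t)/(\eta h_N)\}$. For large $N$ we have $m\in\cM_t$. We also have $\int m^2/V_1\le2\ell/N$, because $V_1$ is lower semicontinuous. Hence
\[
L\eta^s\psi(0)\,r_N\le b+\Big|\int km\Big|\le b+\big\{2\ell\,\E(\omega^2\sigma^2)/N\big\}^{1/2}.
\]
The right side is the population counterpart of the criterion \eqref{eq:prog}. After division by $r_N$, its lower limit is therefore at least $D(t)W_1(t)/2$, for every choice of kernel and bandwidth. Lemma~\ref{lem:value} shows that our weights reach $D(t)W_\gamma(t)/2$.
\end{rk}

\section{Practical Details}\label{sec:prac}

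\subsection{A Gaussian design}

Let $X$ be uniform and $T=\varrho\,\Phi^{-1}(X_1)+(1-\varrho^2)^{1/2}U$, where $U$ is an independent standard normal variable. Then $\varrho^2$ is the share of the variance of $T$ that the covariates explain. If $\sigma^2$ is constant, a Gaussian integral gives
\[
V_p(t)=\sigma^2\sqrt{2\pi(1-\varrho^2)}\left\{\frac{1-\varrho^2}{1-(1+p)\varrho^2}\right\}^{1/(2p)}\exp\left[\frac{t^2}{2\{1-(1+p)\varrho^2\}}\right]
\]
when $(1+p)\varrho^2<1$, and $V_p(t)=\infty$ otherwise. Take $s=2$. By Corollary~\ref{cor:overlap}, honest bands of width $O_P\{(\log N/N)^{2/5}\}$ exist if and only if $\varrho^2<3/5$. By Theorem~\ref{thm:lower}(ii), none exist in the marginal model once $\varrho^2\ge1/2$.

The gain can also be large below both thresholds. The choice $\cT=[0,1]$ is only a normalization, so consider the 95th percentile of the dose, with $\varrho^2=0.4$. There $V_1/V_{2/3}\approx16.7$, and the shortest band is about one third as wide as the limit for independence weights. At the median dose, $V_1/V_{2/3}\approx1.11$.

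\subsection{Inputs and limitations}

The user must supply $s$, $L$, $B$, $\cA$ and $\F$. Some such input is unavoidable, since honest intervals cannot adapt to unknown smoothness (Low, 1997). Some restriction on the dependence of the outcome on $x$ is also needed when none is placed on the GPS (Robins and Ritov, 1997), but we do not claim that the entropy condition on $\F$ is the weakest possible. Our assumptions and those of Ai, Huang and Zhang are not nested: they place the smoothness in $x$ on the weight function, and they allow unbounded scores. Finally, the coverage guarantee holds in finite samples, but the statements on width are asymptotic and their relative errors may decay slowly.

\appendix
\section*{Appendix}

Throughout, $h=h_N$ and $r=r_N$, so that $Nhr^2=\log N$. We write $\Pn$ for the average over $i\le n$ and $P$ for the corresponding expectation. The constant $C$ may change from line to line.

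\section{Proof of Theorem~\ref{thm:valid}}

Fix $j$, and put $m=m_{g(t_j)}$ and $e_i=e_i\{g(t_j)\}$. Condition on the pilot sample and on $Z_1,\dots,Z_n$. The weights are then fixed, and the $e_i$ are independent with means $m(Z_i)$. For either sign, the variables $x_i=\pm\widehat w_{ij}(e_i-\widetilde m_{ij})/\widehat\lambda_j$ satisfy $|x_i|\le2\kappa$. In this range, $\log(1+x)\ge x-x^2/\{2(1-2\kappa)\}$. Therefore
\[
\E\exp\Big\{x_i-\E x_i-\frac{x_i^2}{2(1-2\kappa)}\Big\}\le(1+\E x_i)e^{-\E x_i}\le1.
\]
Multiply over $i$ and apply Markov's inequality. With probability at least $1-2e^{-\ell}$,
\[
\Big|\sum_i\widehat w_{ij}\{e_i-m(Z_i)\}\Big|\le\frac{\sum_i\widehat w_{ij}^2(e_i-\widetilde m_{ij})^2}{2\widehat\lambda_j(1-2\kappa)}+\widehat\lambda_j\ell.
\]
By \eqref{eq:member}, $|\sum_i\widehat w_{ij}m(Z_i)-\Pn m(t_j,\cdot)|\le b_j(\widehat w_j)$. Unconditionally, the variables $m(t_j,X_i)$ are independent, lie in $[-1,1]$ and have mean zero. Hoeffding's inequality gives $|\Pn m(t_j,\cdot)|\le(2\ell/n)^{1/2}$ with probability at least $1-2e^{-\ell}$. Thus $g(t_j)\in\widehat C_j$ for all $j$ with probability at least $1-4(M+1)e^{-\ell}=1-\alpha$. Since $|g^{(s)}|\le B$, this implies $g\in\widehat{\mathcal G}$. \qed

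\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:kernel}
The constant $A_s$ is finite. For every $\epsilon>0$:
\begin{itemize}
\item[(a)] some $\psi\in C_c^\infty(\mathbb R)$ is feasible in \eqref{eq:As} and has $\psi(0)\ge A_s-\epsilon$;
\item[(b)] there are a bounded function $\cK$, supported in some $[-R,R]$, and a number $\beta\ge0$ such that $\beta+\|\cK\|_2\le A_s+\epsilon$ and
\[
\Big|\psi(0)-\int\cK\psi\Big|\le\beta\,\|\psi^{(s)}\|_{L^\infty[-R,R]}\qquad\text{for all }\psi\in W^{s,\infty}[-R,R].
\]
\end{itemize}
\end{lemma}

\begin{proof}
On any unit interval, a feasible $\psi$ is within $1$ of a Taylor polynomial of degree $s-1$, whose $L^2$ norm there is at most $2$. So all derivatives of $\psi$ of order below $s$ are bounded by a constant depending only on $s$. In particular, $A_s<\infty$.

For (a), multiply a nearly extremal $\psi$ by a smooth cutoff at scale $R$. This raises $\|\psi^{(s)}\|_\infty$ by $O(1/R)$. Renormalize and mollify.

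For (b), let $A(R)$ be the supremum \eqref{eq:As} with both norms taken on $[-R,R]$. The Arzel\`a--Ascoli theorem and Fatou's lemma give $A(R)\to A_s$. Fix $R$ with $A(R)\le A_s+\epsilon/2$. Embed $\psi$ as $(\psi^{(s)},\psi)$ in $L^\infty\times L^2$, equipped with the maximum of the two norms. By the Hahn--Banach theorem, $\psi(0)=\Lambda(\psi^{(s)})+\int k\psi$ for a linear functional $\Lambda$ and some $k\in L^2[-R,R]$ with $\|\Lambda\|+\|k\|_2\le A(R)$. Let $\cK$ be the projection of $k$ onto polynomials of high degree on $[-R,R]$. Then $\|\cK\|_2\le\|k\|_2$. Since $k-\cK$ is orthogonal to polynomials of degree below $s$, we have $|\int(k-\cK)\psi|\le C_R\|k-\cK\|_2\|\psi^{(s)}\|_\infty$. Take the degree so large that $C_R\|k-\cK\|_2\le\epsilon/2$.
\end{proof}

In the rest of this section and in Appendix~\ref{app:upper}, Assumptions~\ref{as:unc}--\ref{as:overlap} hold, and we argue along an arbitrary sequence of laws $P\in\cU_N$.

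Since $m_a^0(t,x)=\int\cL'(y)p_0(y+a|t,x)dy$, the functions $m_a^0$, $\partial_am_a^0$ and $\sigma_a^2$ are jointly continuous. Also $|\Psi-\Psi_0|\le1/\log N$, so $g\to g_0$ uniformly. For $a<a'$, the difference $\cL'(y-a)-\cL'(y-a')$ is nonnegative, and so
\begin{equation}\label{eq:slope}
\Psi(t,a)-\Psi(t,a')\ge(1-1/\log N)\{\Psi_0(t,a)-\Psi_0(t,a')\}.
\end{equation}

\begin{lemma}\label{lem:pilot}
Uniformly in $j$ and in $i$ with $T_i\in\cT_0$,
\[
\widetilde m_{ij}=m^0_{g_0(t_j)}(Z_i)+o_P(1),\qquad\widetilde\sigma^2_{ij}=\sigma^2_{g_0(t_j)}(Z_i)+o_P(1).
\]
\end{lemma}

\begin{proof}
We have $\underline f(X)>0$ almost surely, so every nonempty open subset of $\cT_0\times\cX$ has positive probability. Hence the radii of the pilot balls tend to zero uniformly, in probability. Balls form a Vapnik--Chervonenkis class, so they select only polynomially many subsets of the pilot sample. Each subset that we use has at least $N^{1/4}$ members. Apply Hoeffding's inequality given the pilot design, with a union bound over these subsets and the grid of $a$. Together with continuity, this shows that $\widetilde m_a-m_a^0$ and $\widetilde\sigma_a^2-\sigma_a^2$ tend to zero uniformly.

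The pilot average of $\widetilde m_a(t_j,X)$ is then $\Psi_0(t_j,a)+o_P(1)$ uniformly, by one more use of Hoeffding's inequality. The function $\Psi_0$ is continuous, and $g_0(t)$ is its only zero in $a$. Thus $\max_j|\widetilde g_j-g_0(t_j)|=o_P(1)$, and continuity in $a$ completes the proof.
\end{proof}

We shall use two published inequalities. By Theorem 2.14.1 of van der Vaart and Wellner (1996) and the entropy condition on $\F$, every fixed function $\xi$ satisfies
\begin{equation}\label{eq:dudley}
\E\sup_{\|\phi\|_\F\le B}\big|(\Pn-P)\{\xi(Z)\phi(X)\}\big|\le C(P\xi^2/n)^{1/2}.
\end{equation}
Next, let $\Delta$ be the supremum of $|(\Pn-P)\xi|$ over a separable class of functions with $P\xi^2\le\varsigma^2$ and $|\xi|\le K$. Talagrand's inequality (Bousquet, 2002) states that, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:tal}
\Delta\le2\E\Delta+C\varsigma(x/n)^{1/2}+CKx/n.
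\end{equation}

\begin{lemma}\label{lem:value}
Let $\Gamma(t)=L^{1/(2s+1)}\{c_sV_\gamma(t)\}^{s/(2s+1)}$. Uniformly in $j$,
\[
\widehat R_j\le\{A_s\Gamma(t_j)+o_P(1)\}\,r.
\]
\end{lemma}

\begin{proof}
The function $\Gamma$ is positive, and it is continuous by dominated convergence. Fix $\epsilon>0$, and take $\cK,R,\beta$ from Lemma~\ref{lem:kernel}(b). Fix small numbers $\delta,\delta_1\in(0,1)$ and a large integer $\nu_0$. Constants written $C$ may depend on $\cK$ but not on $\delta,\delta_1,\nu_0$. Write $t=t_j$ and $\Gamma=\Gamma(t)$. All bounds below are uniform in $j$.

Put $v(x)=\sigma^2(t,x)/f(t|x)$ and
\[
\eta_*(x)=\{c_s/(L^2\,\E v^\gamma)\}^{1/(2s+1)}\,v(x)^{1/(s+1)}.
\]
Direct calculation gives
\begin{equation}\label{eq:ident}
L\,\E\eta_*^s=\Gamma,\qquad c_s\,\E(v/\eta_*)=\Gamma^2,\qquad 2\ell/(nh)=\{c_s+o(1)\}r^2.
\end{equation}

\emph{Step 1: duality.} Take $\lambda=\|\cK\|_2\Gamma r/(2\ell)$. This is feasible for large $N$, and $n\lambda\asymp1/(hr)$. Define
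\[
H(w,m)=\Pn m(t,\cdot)-\sum_iw_im(Z_i)+\frac1{2\lambda}\sum_iw_i^2\widetilde\sigma_{ij}^2.
\]
This is convex and continuous in $w$ on the compact box $\max_i|w_i|\le\kappa\lambda$, and affine in $m$ on the convex symmetric set $\cM_t$. The minimax theorem (Fan, 1953) gives
\begin{equation}\label{eq:dual}
\widehat R_j\le\tfrac12\|\cK\|_2\Gamma r+\sup_{m\in\cM_t}\min_wH(w,m).
\end{equation}
We may therefore use different weights for different $m$.

\emph{Step 2: functions with $\|m\|_\infty>\delta$.} The union of the classes $\cM_t$ is equicontinuous. In $x$, this holds because the unit ball of $\F$ is totally bounded. In the dose, it holds because $m$ and $\partial^s_tm$ are bounded. So there is a finite rectangular partition of $\cT_0\times\cX$, depending only on $\delta$, such that each of these functions has $|m|>\delta/2$ on some cell.

With probability tending to one, every cell contains a number of observations of order $n$. If the cell in question contains $n'$ observations, give them weights $4\,\mathrm{sign}\{m(Z_i)\}/(\delta n')$, and give the others weight zero. These weights lie in the box for large $N$, and $H(w,m)\le1-2+O\{1/(n\lambda)\}<0$.

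\emph{Step 3: oracle weights for $\|m\|_\infty\le\delta$.} Divide $\cX$, up to a null set, into
\[
\cS_0=\{1/\underline f\le2^{\nu_0(s+1)}\},\qquad\cS_\nu=\{2^{(\nu-1)(s+1)}<1/\underline f\le2^{\nu(s+1)}\}\quad(\nu>\nu_0).
\]
By Assumption~\ref{as:overlap}(i),
\[
\vartheta:=\sum_{\nu>\nu_0}2^{\nu s}P(X\in\cS_\nu)\le2^s\,\E\big[\underline f(X)^{-\gamma}1\{X\notin\cS_0\}\big]\longrightarrow0\quad\text{as }\nu_0\to\infty.
\]
Take $\nu_0$ so large that $\vartheta\le1$. Let $\nu_N=O(\log N)$ be the largest integer $\nu$ with $2^{\nu s}r\le\delta_1\kappa$, and discard the strata with $\nu>\nu_N$. Their total probability is $o(r)$ by Assumption~\ref{as:overlap}(ii). Put $\eta=\eta_*$ on $\cS_0$ and $\eta=2^\nu$ on $\cS_\nu$. Define
\[
\omega(t',x)=\frac{\cK[(t'-t)/\{h\eta(x)\}]}{h\eta(x)f(t'|x)}
\]
on the retained strata and $\omega=0$ on the others, and let $w_i=\omega(Z_i)/n$.

On $\cS_0$, the function $\eta$ is bounded above and below, and $\omega=O(1/h)$. On a retained $\cS_\nu$, we have $h\eta\le\delta_1^{1/s}$ and $|\omega|\le C2^{\nu s}/h$. For large $N$ it follows that
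\begin{equation}\label{eq:sup}
\|\omega\|_\infty\le C\delta_1\kappa/(hr).
\end{equation}
If $\delta_1$ is small, all kernel windows therefore lie in $\cT_0$ and $w$ lies in the box.

\emph{Step 4: bias and variance.} Apply Lemma~\ref{lem:kernel}(b) to $u\mapsto m\{t+h\eta(x)u,x\}$ for each retained $x$, and use $|m|\le1$ for the others. By \eqref{eq:ident},
\begin{equation}\label{eq:bias}
|Pm(t,\cdot)-P(\omega m)|\le\{\beta\Gamma+C\vartheta+o(1)\}\,r.
\end{equation}
For $\nu>\nu_0$, we have $hP(\omega^21_{\cS_\nu})\le C2^{\nu s}P(X\in\cS_\nu)$. On $\cS_0$, continuity in the dose and bounded convergence give
\[
hP\big(\omega^2\sigma^2_{g_0(t)}1_{\cS_0}\big)\le\|\cK\|_2^2\,\E(v/\eta_*)+o(1).
\]
In particular, $hP\omega^2\le C$ for large $N$. By \eqref{eq:sup}, $h\omega^2\le C\delta_1^2N/\log N$. Bernstein's inequality then shows that $h\Pn(\omega^2\sigma^2_{g_0(t)})$ exceeds its mean by at most $C\delta_1$, with probability at least $1-N^{-2}$. Since $\sigma^2_{g_0(t)}$ is bounded below, Lemma~\ref{lem:pilot} and \eqref{eq:ident} yield
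\begin{equation}\label{eq:var}
\frac1{2\lambda}\sum_iw_i^2\widetilde\sigma_{ij}^2\le\Big\{\tfrac12\|\cK\|_2\Gamma+C(\vartheta+\delta_1)+o_P(1)\Big\}\,r.
\end{equation}

\emph{Step 5: sampling imbalance.} By \eqref{eq:dudley}, $(\Pn-P)m(t,\cdot)=O_P(n^{-1/2})=o_P(r)$, uniformly in $m$ and $t$. It remains to bound
\[
\Delta=\sup\big\{|(\Pn-P)(\omega m)|:\ m\in\cM_t,\ \|m\|_\infty\le\delta\big\}.
\]
Let $\Delta_\nu$ be the same supremum with $\omega1_{\cS_\nu}$ in place of $\omega$. For $\nu>\nu_0$, interpolate $m(\cdot,x)$ at $s$ equally spaced doses $t'_1,\dots,t'_s$ in the window $|t'-t|\le R2^\nu h$. On that window,
\[
m(t',x)=\sum_{k=1}^sQ_k(t')\,m(t'_k,x)+O(2^{\nu s}r),
\]
where the Lagrange polynomials $Q_k$ are bounded and do not depend on $m$. Apply \eqref{eq:dudley} to each of the $s$ terms. For the remainder, use $P(|\omega|1_{\cS_\nu})=\|\cK\|_1P(X\in\cS_\nu)$. This gives
\[
\E\Delta_\nu\le C\big\{2^{\nu s}P(X\in\cS_\nu)/(nh)\big\}^{1/2}+C2^{\nu s}P(X\in\cS_\nu)\,r.
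\]
There are $O(\log N)$ retained strata, and $\log N/(nh)\asymp r^2$. By the Cauchy--Schwarz inequality, $\sum_{\nu>\nu_0}\E\Delta_\nu\le C\vartheta^{1/2}r$.

On $\cS_0$, all windows lie in one interval of length $O(h)$. Cut it into $J=\lceil(\log N)^{1/4}\rceil$ equal pieces and interpolate on each. The same argument gives $\E\Delta_0=O\{J(nh)^{-1/2}+J^{-s}r\}=o(r)$.

Now apply \eqref{eq:tal} with $\varsigma^2=C\delta^2/h$, $K=C\delta/(hr)$ and $x=2\log N$. With probability at least $1-N^{-2}$,
\begin{equation}\label{eq:imb}
\Delta\le\{C\vartheta^{1/2}+C\delta+o(1)\}\,r.
\end{equation}

Insert Step 2 and \eqref{eq:bias}--\eqref{eq:imb} in \eqref{eq:dual}, and take a union bound over $j$. We obtain
\[
\widehat R_j/r\le(\beta+\|\cK\|_2)\,\Gamma(t_j)+C(\vartheta^{1/2}+\delta+\delta_1)+o_P(1).
\]
Here $\beta+\|\cK\|_2\le A_s+\epsilon$. Let $\vartheta,\delta,\delta_1\to0$, and then let $\epsilon\to0$.
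\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Every bound in this section holds for all $j$ simultaneously, with probability tending to one. By Lemmas~\ref{lem:pilot} and \ref{lem:value}, $\widehat R_j\le Cr$ and the $\widetilde\sigma_{ij}^2$ are bounded below. Dropping the index $j$ from the weights, we obtain
\begin{equation}\label{eq:wb}
b_j(\widehat w)\le Cr,\qquad\widehat\lambda\le\frac{Cr}{\log N},\qquad\sum_i\widehat w_i^2\le C\widehat\lambda r\le\frac{Cr^2}{\log N},\qquad\max_i|\widehat w_i|\le\frac{C\kappa r}{\log N}.
\end{equation}
From now on, condition on the pilot sample and on $Z_1,\dots,Z_n$.

\emph{Step 1: increments of the score.} We claim that, for all $a,a'\in\cA$,
\begin{equation}\label{eq:inc}
\big|S_j(a)-S_j(a')-\Psi(t_j,a)+\Psi(t_j,a')\big|\le Cr\big(|a-a'|^{1/2}+\kappa\big).
\end{equation}
By \eqref{eq:member}, \eqref{eq:dudley} and \eqref{eq:wb}, the conditional mean of $S_j(a)-S_j(a')$ is within $Cr|a-a'|$ of $\Psi(t_j,a)-\Psi(t_j,a')$. Because $e_i$ is monotone, $\E\{e_i(a)-e_i(a')\}^2\le2B|a-a'|$. Bernstein's inequality, \eqref{eq:wb} and a union bound prove \eqref{eq:inc} on a grid of mesh at most $1/N$ with $O(N)$ points.

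Between neighboring grid points $a<a'$, the oscillation of $S_j$ is at most $\sum_i|\widehat w_i|\{e_i(a)-e_i(a')\}$. This sum has conditional mean $O(rN^{-1/2})$, so it is at most $C\kappa r$ by the same inequality. Since $\Psi$ is Lipschitz in $a$, the claim follows.

\emph{Step 2: localization.} Write $g_j=g(t_j)$. Hoeffding's inequality, \eqref{eq:member} and \eqref{eq:wb} give $|S_j(g_j)|\le Cr$. Also $\rho_j(a)\le Cr$ for all $a$. By \eqref{eq:inc}, every $a\in\widehat C_j$ has $|\Psi(t_j,a)|\le Cr$. Monotonicity of $\Psi$, \eqref{eq:slope} and $\min D>0$ then give $|a-g_j|\le C_1r$ for a constant $C_1$.

\emph{Step 3: the threshold.} For $|a-g_j|\le C_1r$,
\[
\{e_i(a)-\widetilde m_{ij}\}^2\le U_i:=\{e_i(g_j)-\widetilde m_{ij}\}^2+4\{e_i(g_j-C_1r)-e_i(g_j+C_1r)\}.
\]
The $U_i$ are bounded and conditionally independent. By Lemma~\ref{lem:pilot}, their conditional means are $\{1+o_P(1)\}\widetilde\sigma_{ij}^2$. Since $|\widehat w_i|\le\kappa\widehat\lambda$, Hoeffding's inequality gives
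\[
\widehat\lambda^{-1}\sum_i\widehat w_i^2(U_i-\E U_i)\le C\kappa\Big(\log N\sum_i\widehat w_i^2\Big)^{1/2}\le C\kappa r.
\]
Hence $\rho_j(a)\le\widehat R_j+C\kappa r+o_P(r)$ on $\widehat C_j$.

Take $a<a'$ in $\widehat C_j$. By \eqref{eq:slope}, \eqref{eq:inc} and Lemma~\ref{lem:value},
\[
\{D(t_j)-o(1)\}(a'-a)\le\Psi(t_j,a)-\Psi(t_j,a')\le\{2A_s\Gamma(t_j)+C\kappa+o_P(1)\}\,r.
\]
The diameter of $\widehat C_j$ is therefore at most $\{1+C\kappa+o_P(1)\}W_\gamma(t_j)\,r$.

\emph{Step 4: doses between grid points.} Let $G$ be the difference of two members of $\widehat{\mathcal G}$. Then $|G(t_j)|\le Cr$ for all $j$, and $|G^{(s)}|\le2B$. Given $t\in\cT$, choose $s$ grid points that are within $O(h)$ of $t$ and at least $h$ apart. Let $Q$ be the polynomial of degree below $s$ that interpolates $G$ at them. Then $|Q'(t)|\le Cr/h$, and Rolle's theorem gives $|(G-Q)'(t)|\le Ch^{s-1}$. Thus $|G'|\le Cr/h$ on $\cT$.

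As $Mh\to\infty$, the value $G(t)$ differs by $o(r)$ from the value of $G$ at the nearest grid point. The theorem follows because $W_\gamma$ is continuous and positive. \qed

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:overlap}}

As in Korostelev (1993), we place many independent bumps along the dose axis. Here their widths depend on the covariates, and a three-point prior forces the band to be wide at almost all of them.

Let $W$ stand for $W_\gamma$ in part (i) and for $W_1$ in part (ii). Fix $t_0\in\cT$ with $W(t_0)>c$. It is enough to prove the conclusion on some relatively open interval $\mathcal J\ni t_0$, since countably many such intervals cover $\{W>c\}$. Write $v(x)=\sigma^2(t_0,x)/f(t_0|x)\in(0,\infty]$, and note that $1/v$ is bounded.

\emph{Step 1: the direction of perturbation.} Let $\varphi$ be a mollification of $\cL'$. Taking moments under $p_0(\cdot|t,x)$, define
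\[
\zeta(y,t,x)=\frac{\varphi\{y-g_0(t)\}-\E\,\varphi\{Y-g_0(t)\}}{\mathrm{Cov}[\varphi\{Y-g_0(t)\},\cL'\{Y-g_0(t)\}]},\qquad k_a(t,x)=\E\{\cL'(Y-a)\,\zeta(Y,t,x)\}.
\]
The density $p_0$ is bounded, and $\|\varphi-\cL'\|_{L^1(\mathbb R)}\to0$ as the mollifier shrinks. So the denominator tends to $\sigma^2(t,x)$ and $\E(\zeta^2|t,x)\to1/\sigma^2(t,x)$, both uniformly. For a fine enough mollifier, $|\zeta|\le4/\min\sigma^2$.

The function $k_a$ is smooth in $(a,t,x)$ and equals $1$ at $a=g_0(t)$. Monotonicity of $\cL'$ gives $|\partial_ak_a|\le\|\zeta\|_\infty\sup|\partial_am_a^0|\le C_0$, with $C_0$ independent of $\varphi$.

\emph{Step 2: the bump.} Take $L_1\in(L_0,L)$ and $\psi$ from Lemma~\ref{lem:kernel}(a). Put
\[
\psi_*(u,x)=L_1\,q(x)\,\eta(x)^s\,\psi\{u/\eta(x)\},
\]
where $q$ and $\eta$ are smooth positive functions and $\E q(X)=1$. In part (i) we take $q\equiv1$, and in part (ii) we take $\eta$ constant. Define
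\[
\mathcal I(t)=\E\Big\{f(t|X)\,\E(\zeta^2|t,X)\int\psi_*^2(u,X)\,du\Big\}.
\]
We claim that these choices can be made so that, for some $\delta>0$ and some interval $\mathcal J\ni t_0$,
\begin{equation}\label{eq:two}
\mathcal I(t)\le c_s-6\delta\quad\text{and}\quad2\,\E\psi_*(0,X)/D(t)\ge c+\delta\qquad\text{for }t\in\mathcal J.
\end{equation}
To see this, let $v_K=v\wedge K$. In part (i), start from
\[
\eta=\{c_s/(L^2\E v_K^\gamma)\}^{1/(2s+1)}v_K^{1/(s+1)}.
\]
In part (ii), start from $q=v_K/\E v_K$ and $\eta=(c_s\E v_K/L^2)^{1/(2s+1)}$. In both cases $L^2\E(q^2\eta^{2s+1}/v)\le c_s$, and $2A_sL\,\E(q\eta^s)/D(t_0)\to W(t_0)$ as $K\to\infty$. Choose $K$ large, $L_1$ close to $L$ and $\psi(0)$ close to $A_s$. Then
\[
L_1^2\,\E(q^2\eta^{2s+1}/v)<c_s,\qquad2L_1\psi(0)\,\E(q\eta^s)/D(t_0)>c.
\]
The functions $q$ and $\eta$ are bounded above and below. Approximate them boundedly and in probability by smooth positive functions, renormalize $q$, and take a fine mollifier. The strict inequalities persist, and continuity in $t$ gives \eqref{eq:two}.

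\emph{Step 3: removing the curvature of $P_0$.} Let $[-R,R]$ contain the supports of all $\psi_*(\cdot,x)$. Let $\phi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\chi(u)=u^s\phi\{\log(1+u^2)/K'\}/s!$. By Leibniz's rule,
\[
\chi^{(s)}(u)=\phi\{\log(1+u^2)/K'\}+O(1/K')
\]
uniformly in $u$. For large $K'$ we therefore have $\chi\in C_c^\infty$, $\chi^{(s)}=1$ on $[-R,R]$, and $L_0|1-\chi^{(s)}|\le L_1$ everywhere.

Let $H$ exceed the diameter of the support of $\chi$. For a shift $z\in[0,Hh)$, let $z_1,\dots,z_{M'}$ be the points of $z+Hh\mathbb Z$ in $\mathcal J$, so that $M'\asymp1/h$. For $\theta\in\{-1,0,1\}^{M'}$, set
\[
d_\theta(t,x)=r\sum_j\Big\{\theta_j\,\psi_*\Big(\frac{t-z_j}h,x\Big)-\dot m(z_j,x)\,\chi\Big(\frac{t-z_j}h\Big)\Big\}.
\]
The summands are supported on disjoint dose cells. Let $P_\theta$ have the design of $P_0$ and the conditional density $p_0(1+d_\theta\zeta)$. For large $N$ this is a density and $|d_\theta\zeta|\le1/\log N$. Its conditional mean score is $m_a=m_a^0+d_\theta k_a$.

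\emph{Step 4: $P_\theta$ lies in the model.} All estimates here are uniform in $\theta$ and $z$. A partial derivative of $d_\theta$ that has order $i$ in $t$, and any fixed order in $x$, is $O(h^{s-i})$. In part (i), $|\partial_t^sd_\theta|\le3L$. In part (ii), $\E|\partial_t^sd_\theta(t,X)|\le3L$. By the implicit function theorem, the GDRF $g_\theta$ is smooth and
\begin{equation}\label{eq:gtheta}
g_\theta(t)=g_0(t)+\E\,d_\theta(t,X)/D(t)+O(r^2).
\end{equation}
On the $j$th cell, at $a=g_\theta(t)$ and with $u=(t-z_j)/h$,
\[
\partial_t^sm_a(t,x)=\dot m(z_j,x)\{1-\chi^{(s)}(u)\}+\theta_j\,\partial_u^s\psi_*(u,x)+O(h).
\]
The two leading terms have disjoint supports. They are bounded by $L_1$ and $L_1q(x)$ respectively. So the bound $L$ in Assumption~\ref{as:model}(ii) holds for large $N$, for each $x$ in part (i) and after averaging over $X$ in part (ii). Outside the cells nothing has changed. In the same two senses, the Lipschitz constant in Assumption~\ref{as:model}(ii) rises by at most $3LC_0+O(h)$.

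The $\F$-norms in Assumption~\ref{as:model}(iii) change by $O(r)$. Every partial derivative of $\Psi-\Psi_0$ of total order at most $s$ is $O(h)$, except $\partial_t^s$, which is at most $3L+O(h)$ in absolute value at $a=g_\theta(t)$. Implicit differentiation then gives $|g_\theta^{(i)}-g_0^{(i)}|\le3L/\min D+O(h)$ for $1\le i\le s$.

None of the leading constants depends on $t_0$, on $c$, or on the choices in Steps 1--3. They determine $B_0$. For $B\ge B_0$ and large $N$, every $P_\theta$ lies in $\cU_N$ in part (i) and in $\cU_N^\circ$ in part (ii).

\emph{Step 5: the bumps cannot be excluded.} Give the $\theta_j$ independent priors, with mass $1/\log N$ at each of $\pm1$ and the rest at $0$. Let $\overline P$ be the joint law of $\theta$ and the data. The design does not depend on $\theta$ and the cells are disjoint. The likelihood therefore factorizes, and the $\theta_j$ are independent given the data.

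Let $\Lambda_j^\pm$ be the likelihood ratio of $\theta_j=\pm1$ to $\theta_j=0$. When $\theta_j=0$, expansion of the logarithm shows that $-\log\Lambda_j^\pm$ has mean
\[
\tfrac12Nhr^2\{\mathcal I(z_j)+o(1)\}\le\{c_s/2-3\delta+o(1)\}\log N
\]
and variance $O(\log N)$. Also, $\Lambda_j^\pm$ has mean one. By the Chebyshev and Markov inequalities, and since $\overline P(\theta_j=0)\to1$, the event
\[
N^{-c_s/2+2\delta}\le\Lambda_j^\pm\le\log N\quad\text{for both signs}
\]
has $\overline P$-probability $1-o(1)$, uniformly in $j$ and $z$. Call $j$ \emph{ambiguous} when this event occurs. For an ambiguous $j$ and large $N$, each of the values $\theta_j=\pm1$ has posterior probability at least $\Lambda_j^\pm/(3\log N)\ge\pi_N:=N^{-c_s/2+\delta}$. Since $c_s/2=1/(2s+1)$, we have $M'\pi_N\to\infty$.

Call $j$ \emph{narrow} if $|I_N(z_j)|<cr$. The value $g_\theta(z_j)$ depends only on $\theta_j$. By \eqref{eq:two} and \eqref{eq:gtheta}, its values at $\theta_j=1$ and $\theta_j=-1$ differ by more than $cr$. A narrow interval misses at least one of them.

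Let $\mathcal E$ be the event that the band covers $g_\theta$, and let $n_*$ be the number of indices that are both narrow and ambiguous. Posterior independence gives $\overline P(\mathcal E\mid\text{data})\le e^{-\pi_Nn_*}$. Therefore
\[
\sum_j\overline P(\mathcal E,\ j\text{ narrow})\le\overline\E\big(n_*e^{-\pi_Nn_*}\big)+o(M')\le1/\pi_N+o(M')=o(M').
\]
Honesty gives $\overline P(\mathcal E)\ge1-\alpha$. Hence $\overline P\{|I_N(z_j)|\ge cr\}\ge1-\alpha-\epsilon$ for all but $o(M')$ indices $j$, uniformly in $z$. For each such $j$, the same inequality holds under some $P_\theta$.

Every dose in $\mathcal J$ is a point $z_j$ for exactly one shift $z$. Integrating over $z\in[0,Hh)$ shows that the exceptional doses have measure $Hh\cdot o(M')=o(1)$. This proves Theorem~\ref{thm:lower}. \qed

\medskip
The first assertion of Corollary~\ref{cor:overlap} follows from Theorem~\ref{thm:upper}. For the second, $\sigma^2$ is bounded below, so $W_\gamma(t)=\infty$ at the given dose. By Fatou's lemma, $W_\gamma$ is lower semicontinuous. Thus $\{W_\gamma>c\}$ has positive measure for every $c$, and Theorem~\ref{thm:lower}(i) applies with $c$ arbitrarily large. \qed

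\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ai, C., W. Huang and Z. Zhang (2026). Data-driven uniform inference for general continuous treatment models via minimum-variance weighting. arXiv:2602.01595.

Ai, C., O. Linton, K. Motegi and Z. Zhang (2021). A unified framework for efficient estimation of general treatment models. \emph{Quantitative Economics} 12.

Armstrong, T. B. and M. Koles\'ar (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica} 89.

Bonvini, M. and E. H. Kennedy (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{Comptes Rendus Math\'ematique} 334.

Colangelo, K. and Y.-Y. Lee (2020). Double debiased machine learning nonparametric inference with continuous treatments. arXiv:2004.03036.

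Donoho, D. L. (1994a). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22.

Donoho, D. L. (1994b). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. \emph{Probability Theory and Related Fields} 99.

Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences} 39.

Fong, C., C. Hazlett and K. Imai (2018). Covariate balancing propensity score for a continuous treatment. \emph{Annals of Applied Statistics} 12.

Ga\"iffas, S. (2007). Sharp estimation in sup norm with random design. \emph{Statistics and Probability Letters} 77.

Hirshberg, D. A. and S. Wager (2021). Augmented minimax linear estimation. \emph{Annals of Statistics} 49.

Howard, S. R., A. Ramdas, J. McAuliffe and J. Sekhon (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Annals of Statistics} 49.

Huling, J. D., N. Greifer and G. Chen (2024). Independence weights for causal inference with continuous treatments. \emph{Journal of the American Statistical Association} 119.

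Kallus, N. (2020). Generalized optimal matching methods for causal inference. \emph{Journal of Machine Learning Research} 21.

Kallus, N. and M. Santacatterina (2019). Kernel optimal orthogonality weighting: a balancing approach to estimating effects of continuous treatments. arXiv:1910.11972.

Kennedy, E. H., Z. Ma, M. D. McHugh and D. S. Small (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. \emph{Journal of the Royal Statistical Society, Series B} 79.

Khan, S. and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78.

Kim, S.-J. and K. Wang (2026). Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. \emph{Theory of Probability and Its Applications} 38.

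Lee, H., J. Lee, Y. Choi, W. Jeon, B.-J. Lee, Y.-K. Noh and K.-E. Kim (2022). Local metric learning for off-policy evaluation in contextual bandits with continuous actions. \emph{Advances in Neural Information Processing Systems} 35.

Low, M. G. (1997). On nonparametric confidence intervals. \emph{Annals of Statistics} 25.

Robins, J. M. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16.

Sengupta, S. and K. Imai (2026). Balancing covariates for continuous treatments by exploiting continuity. arXiv:2610.41186.

Su, L., T. Ura and Y. Zhang (2019). Non-separable models with high-dimensional data. \emph{Journal of Econometrics} 212.

Takatsu, K. and T. Westling (2025). Debiased inference for a covariate-adjusted regression function. \emph{Journal of the Royal Statistical Society, Series B} 87.

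van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\endgroup
\end{document}
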